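# The Value of Randomization for Learning Automata in Stationary Environments

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much expected reward is lost when a stochastic learning automaton is replaced by a deterministic one that must serve in every stationary environment. The environment is a strictly stationary response process, with arbitrary dependence in time, that does not react to the automaton. The answer depends on the feedback. If the responses of all $r$ actions are revealed, every stochastic automaton has a deterministic counterpart whose expected total reward differs by less than $r$, at every horizon and in every such environment. The order $r$ is best possible for horizons $T\ge r/2$. If only the response of the selected action is revealed, the loss can be almost linear in $T$. For each $r\ge2$ we construct one stochastic automaton with the following property. For every deterministic automaton and every large $T$, there is a stationary ergodic environment in which the stochastic automaton is within $O(\log T)$ of the best possible expected reward, while the deterministic one falls short by $\Omega(\min\{T,rT/\log T\})$.**

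***Index Terms*—Derandomization, learning automata, P-model, restless bandits, stationary environments, stochastic estimator.**

## I. Introduction

A learning automaton repeatedly selects one of $r$ actions and uses the resulting rewards and penalties to improve its choices [2]. Nearly all such automata toss coins. Estimator schemes draw their actions from a probability vector [3], and the $SE_{RI}$ scheme of Papadimitriou, Sklira, and Pomportsis [1] also adds noise to the estimates. Those authors asked whether deliberate noise can make an automaton better, and they sought guarantees valid in every stationary environment. Their evidence of improvement was a simulation study against two other schemes, with responses independent in time.

We take up that question for all automata and all stationary environments. In a single known environment, coins are useless, since some outcome of the coins is at least as good as their average. The issue is whether *one* deterministic automaton can match a given stochastic automaton in all stationary environments at once.

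For arbitrary response sequences it cannot. Cover [4] observed that a sequence may penalize every move of a deterministic rule, whereas randomized rules have sublinear regret [5]. Stationary processes have been studied in prediction [6] and in bandit problems with mixing rewards [7], [8]. The need for randomization has also been examined in apple tasting [9] and under random arrival order [10]. These results leave two gaps.

a) Cover's sequence is tailored to one starting time. A stationary environment has no preferred starting time, so his argument gives no comparable bound.

b) Guarantees that are asymptotic for each process, or that depend on a mixing rate, do not bound the cost of determinism uniformly over stationary environments.

Table I summarizes our answer. The loss in the table is the shortfall in expected total reward, for the worst stochastic automaton, its best deterministic replacement, and the worst stationary environment.

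**TABLE I. Loss from removing all randomization, over $T$ steps**

| Feedback | Lower bound | Upper bound |
|---|---|---|
| All responses | $\frac12\lfloor\min\{r,2T\}/2\rfloor$ | $\min\{T,(r-1)^2/r\}$ |
| Selected response only, $T$ large | $c\min\{T,\ rT/\ln T\}$ | $T$ |

For two actions, the loss is exactly half a reward in the first case and at least of order $T/\log T$ in the second. Under full feedback we also treat nonlinear criteria, and we determine the order of the minimax regret of deterministic automata.

All proofs consider copies of an automaton that are launched at different times. Under full feedback, an older copy can compute what every younger copy does and correct their combined error. The rounding rules used for this come from the chairman assignment problem [11], [12] and from balancing games [13]. The new step is to apply them across launch times.

Under the usual feedback, an environment can disable the copies one by one. To make the damage last, we use reconciliation and privacy amplification [14], [17], together with keyed reading of random bits as in [15]. The difficulty of recovering a lost state from bandit feedback was studied in [16].

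Section II defines the model and two automata. Section III treats full feedback. Section IV proves the separation under the usual feedback, and Section V concludes.

## II. The SR and KT Learning Automata

The actions are $1,\dots,r$, with $r\ge2$. An *environment* is a strictly stationary process
$$b(t)=(b_1(t),\dots,b_r(t))\in\{0,1\}^r,\qquad t\in\mathbb Z.$$
An automaton that selects $a(t)$ at time $t$ earns $b_{a(t)}(t)$. Under *P-model feedback* it observes only this bit. Under *full feedback* it observes the vector $b(t)$.

A *deterministic* automaton selects its action as a function of its earlier observations. A *stochastic* automaton may also use coins that are independent of the environment. Neither kind is limited in memory or computation. We write
$$\Gamma_T(\mathcal A)=E\sum_{t=1}^T b_{a(t)}(t).$$
The *copy launched at $x$* is a fresh run of the automaton whose first step occurs at time $x+1$. It is not told $x$.

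### A. Suffix Rounding

Let $\mathcal A$ be a stochastic automaton with either kind of feedback. For a word $w$ of response vectors, let $p(w)$ be the distribution of the next action of $\mathcal A$ when the environment has produced $w$. This distribution is averaged over all coins of $\mathcal A$.

The *suffix-rounding* automaton $SR(\mathcal A)$ uses full feedback. At time $t$ it does the following.

STEP 0: Set $e:=0\in\mathbb R^r$ and $j:=0$.

STEP 1: Let $w$ consist of the last $j$ response vectors. Set $e:=e+p(w)$.

STEP 2: Let $i$ be the first index at which $e$ is largest. Set $e_i:=e_i-1$.

STEP 3: If $j=t-1$, select action $i$. Otherwise increase $j$ by one and go to Step 1.

The index found in pass $j$ is the current action of the copy that has seen only the last $j$ vectors.

### B. Key Tracking

The *key-tracking* automaton KT is stochastic and uses P-model feedback. For each $n$, identify $\{0,1\}^n$ linearly with the field of $2^n$ elements. Let $[z]_j$ denote the first $j$ bits of $z$.

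KT starts with $k=1$ and selects action 1. It monitors its responses at all times. Whenever they end with the pattern $0\,1^{200k'}\,0$ for an integer $k'\ge k$, it sets $k:=k'$ and jumps to Step 0. To *read* a bit means to select action 1 and record the response.

STEP 0: Read a key $s\in\{0,1\}^k$.

STEP 1: Read and discard one bit. For $40k$ steps select an action uniformly at random. Call the responses $z'$.

STEP 2: For $j=1,\dots,k$, select an action of parity $s_j$ sixteen times. Call the $16k$ responses $m$.

STEP 3: Read $\beta\in\{0,1\}^{40k}$, $g\in\{0,1\}^{36k}$ and $\alpha\in\{0,1\}^{56k}$. Let $z$ be the first word within Hamming distance $12k$ of $z'$ such that $[\beta z]_{36k}=g$. If there is none, let $z=z'$. Compute two $k$-bit words
$$(u,s^+)=[\alpha\cdot(z,m)]_{2k},\tag{1}$$
where $(z,m)$ denotes concatenation.

STEP 4: For $j=1,\dots,k$, select an action of parity $u_j$. Set $s:=s^+$ and go to Step 1.

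KT does not know the horizon, and it tosses coins only in Step 1.

## III. Proof of the Bounds for Full Feedback

Let $w_t=(b(1),\dots,b(t-1))$. Let $\sigma w$ be the word $w$ with its *oldest* letter deleted. For a bounded function $f(w,b)$, put $f(\sigma w,b)=0$ when $w$ is empty.

By stationarity, $(\sigma w_t,b(t))$ has the same law as $(w_{t-1},b(t-1))$ for $t\ge2$. The following sum therefore telescopes:
$$E\sum_{t=1}^T\big[f(w_t,b(t))-f(\sigma w_t,b(t))\big]=Ef(w_T,b(T)).\tag{2}$$

*Theorem 1:* For every stochastic automaton $\mathcal A$, every stationary environment and every $T$, the deterministic full-feedback automaton $SR(\mathcal A)$ satisfies
$$|\Gamma_T(\mathcal A)-\Gamma_T(SR(\mathcal A))|\le (r-1)^2/r.$$

*Proof:* Let $a(w)$ and $e(w)$ be the action and the final vector computed by SR on history $w$. Let $\mathbf 1_i$ be the $i$th unit vector. Then
$$e(w)=e(\sigma w)+p(w)-\mathbf 1_{a(w)}.\tag{3}$$

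The coordinates of $e(w)$ sum to zero. Just before Step 2 they sum to one, so the coordinate that is decreased is at least $1/r$. No other coordinate decreases. By induction, $e_i(w)\ge-(1-1/r)$ for every $i$.

At most $r-1$ coordinates are negative, and the positive and negative parts have equal mass. Hence $|\langle e(w),b\rangle|\le(r-1)^2/r$ for all $b\in\{0,1\}^r$.

Take $f(w,b)=\langle e(w),b\rangle$. By (3), the left side of (2) equals $\Gamma_T(\mathcal A)-\Gamma_T(SR(\mathcal A))$. Q.E.D.

Theorem 1 applies in particular to $\mathcal A=SE_{RI}$. If there are two actions and exactly one is rewarded at each step, the two kinds of feedback coincide. In such environments, all the randomization of $SE_{RI}$ can be removed at a total expected cost of at most $1/2$.

*Theorem 2:* For every $r$ and $T$ there is a probability vector $\pi$ with the following property. For every deterministic automaton $\mathcal D$, even with full feedback, some periodic stationary environment satisfies
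$$T\sum_i\pi_i\,Eb_i(1)-\Gamma_T(\mathcal D)\ge\tfrac12\lfloor\min\{r,2T\}/2\rfloor.\tag{4}$$
Consequently, the minimax expected regret of deterministic full-feedback automata in stationary environments is
$$\inf_{\mathcal D}\sup\Big(E\max_i\sum_{t=1}^Tb_i(t)-\Gamma_T(\mathcal D)\Big)=\Theta\big(\min\{T,\ \sqrt{T\ln r}+r\}\big).\tag{5}$$

*Proof:* Let $r'=2\lfloor\min\{r,2T\}/2\rfloor$. Choose $\pi$ on $r'$ actions so that each nonzero $T\pi_i$ is half an odd integer. The first term in (4) is the reward of the automaton that always draws its action from $\pi$.

At time $t$, let $n_i(t)$ count the copies of $\mathcal D$, launched at $t-T,\dots,t-1$, that select action $i$. Set $b_i(t)=1$ exactly when $n_i(t)<T\pi_i$. Both $n(t)$ and $T\pi$ have sum $T$, so
$$\langle T\pi-n(t),b(t)\rangle=\tfrac12\|T\pi-n(t)\|_1\ge r'/4.\tag{6}$$

This rule determines $b(t)$ from the preceding $T-1$ vectors, so it has a periodic solution. Give that solution a uniformly random phase. Then $\Gamma_T(\mathcal D)$ is the average of $\langle n(t),b(t)\rangle$ over one period, and (6) gives (4).

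Exponential weighting has expected regret at most $\sqrt{(T/2)\ln r}$ on every sequence [5, Th. 2.2]. Together with Theorem 1, this proves the upper bound in (5).

For the lower bound, (4) gives the order $\min\{r,T\}$. When $r\le T$, also consider independent fair responses, on which every automaton earns $T/2$ in expectation. Divide time into $\ell=\lfloor\log_2r\rfloor$ nearly equal blocks, and hold a knockout tournament among $2^\ell$ actions, with one round per block. In each block the eventual winner exceeds the mean by $\Omega(\sqrt{T/\ell})$ in expectation. The regret is thus $\Omega(\sqrt{T\ln r})$. Q.E.D.

Theorem 1 concerns the mean reward, in which good and bad runs can cancel. The same argument also handles criteria that allow no such cancellation.

Suppose that an outcome $b(t)$ from a finite set $B$, with $|B|\ge2$, is revealed after each step. Let the cost $F$ be any function of the $T$ actions and $T$ outcomes that changes by at most $L>0$ when one action is changed. For histories $h$ of actions and outcomes, define
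$$U_T=F,\qquad U_{t-1}(h)=\min_p\max_{b\in B}\sum_ip_i\,U_t(h,i,b).\tag{7}$$
The number $V=U_0$ is the least expected cost that a stochastic automaton can guarantee against an adversary who sees its past actions.

*Theorem 3:* For every such $F$ there is a deterministic automaton that observes the outcomes and, for every stationary outcome process, satisfies
$$EF\le V+L\sqrt{(T/2)\ln|B|}.$$

*Proof:* Let $p(h)$ attain the minimum in (7), and put
$$\xi(h,i,b)=U_t(h,i,b)-\sum_jp_j(h)\,U_t(h,j,b).$$
By backward induction, each $U_t$ changes by at most $L$ when one action is changed. As a function of $i$, therefore, $\xi$ has mean zero under $p(h)$ and range of length at most $L$. Also, $\xi(h,i,b)\ge U_t(h,i,b)-U_{t-1}(h)$. Along every run, $F-V$ is thus at most the sum of the $T$ values of $\xi$.

We define the automaton by induction on the length of the outcome word $w$. Let $h(w)$ be $w$ together with the actions already assigned to its proper prefixes. Set
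$$f(w,b)=f(\sigma w,b)+\xi(h(w),a(w),b),$$
where the action $a(w)$ is chosen to minimize $\Phi(w)=\sum_b\exp(\lambda f(w,b))$.

The minimum is at most the average under $p(h(w))$. Hoeffding's lemma gives $\Phi(w)\le\exp(\lambda^2L^2/8)\,\Phi(\sigma w)$, and the initial value of $\Phi$ is $|B|$. For words of length $T-1$ it follows that
$$f(w,b)\le\frac{\ln|B|}{\lambda}+\frac{\lambda L^2T}{8}.$$
Take $\lambda=L^{-1}\sqrt{8\ln|B|/T}$ and apply (2). Q.E.D.

As an example, let the actions form a finite grid of probability forecasts for a binary outcome. Let $F$ be the calibration error
$$\sum_a\Big|\sum_{t:\,a(t)=a}(a-b(t))\Big|,$$
for which $L=2$. Deterministic forecasts cannot be calibrated on all sequences [18]. For stochastic forecasts, $V=\Omega(T^{0.528})$ [19]. Theorem 3 therefore gives a deterministic forecaster with expected error at most $(1+o(1))V$ on every stationary binary process.

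## IV. Proof of the Separation for P-Model Feedback

All automata in this section use P-model feedback. Fix a deterministic automaton $\mathcal D$ and a horizon $T$. We construct an environment, prove two auxiliary theorems about it, and then derive the main result.

Put
$$k=\lceil16\ln T\rceil,\qquad M=\Big\lfloor\frac{T}{800k}\Big\rfloor,\qquad v=\min\{\lfloor r/2\rfloor,k\},\qquad\delta=2\exp(-k/8).$$
Assume that $T$ is large enough that $M\ge1$. Note that $M\delta\le1/T$.

### A. The Environment

A bit is *broadcast* if all actions give it as their response. A *fresh* bit is fair and independent of everything generated before it.

Time is divided into *epochs*. An epoch begins with a *header*, which broadcasts $0\,1^{200k}\,0$ followed by $k$ fresh bits. These bits form the first key $s$. The header is followed by $M$ *rounds* of $189k+1$ steps each. The length $\Pi$ of an epoch satisfies
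$$189kM\le\Pi\le400kM\le T/2.\tag{8}$$

Consider the epoch that occupies times $y+1,\dots,y+\Pi$. The *targets* of its $j$th round are the $v$ copies of $\mathcal D$ launched at
$$y-(j-1)v-i,\qquad 0\le i<v.$$
Different rounds have different targets. Since $vM\le T/2$, every target is within its first $T$ steps throughout the epoch. The environment computes their actions from its own past output.

A round with key $s$ broadcasts a zero and then has four parts.

1) *Jamming, $40k$ steps.* At each step, draw two fresh bits $z_t$ and $\zeta_t$. Every action selected by a target of this round responds with $\zeta_t$. Every other action responds with $z_t$. Let $z$ be the word formed by the bits $z_t$.

2) *Keyed reading, $16k$ steps.* At each step, draw one fresh bit for the odd actions and another for the even actions. In the $j$th group of sixteen steps, record the bits of the actions of parity $s_j$. Let $m$ be the recorded word.

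3) *Announcement, $132k$ steps.* Draw fresh words $\beta$ and $\alpha$ of lengths $40k$ and $56k$. Broadcast $\beta$, then $g=[\beta z]_{36k}$, then $\alpha$. Define $(u,s^+)$ by (1).

4) *Payment, $k$ steps.* At the $j$th step, reward exactly the actions of parity $u_j$. The next round uses the key $s^+$.

At epoch boundaries, the last $T$ response vectors form a Markov chain on a finite set. Give this chain a stationary law supported on one closed communicating class. Then place the time origin uniformly within an epoch. The result is a stationary ergodic environment $\mathcal E(\mathcal D,T)$. It simulates copies of $\mathcal D$, but it does not observe the automaton that is actually run.

We will use the following property of Parts 1 and 2:

**(F)** Given the entire past and the automaton's coins, the response of each action is a fair bit.

In Part 1, (F) holds because the targets choose their actions before $z_t$ and $\zeta_t$ are drawn. By (F), the responses that any automaton receives in these two parts are independent fair bits. They are also independent of its coins and of everything before the round.

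### B. Keeping and Losing the Key

*Theorem 4:* A copy of KT that observes the whole header of an epoch is rewarded with probability at least $1-M\delta$ at each payment step of that epoch.

*Proof:* Every round and every header begins with a broadcast zero. Apart from the header pattern, no run of ones in an automaton's responses is longer than $189k$. Hence KT restarts at the header with the correct $k$, reads the correct key, and does not restart again during the epoch.

Suppose KT begins a round with the correct key. Then it reads $m$ exactly. At each step of Part 1, at most $v\le r/2$ actions are jammed. The response to KT therefore differs from $z_t$ with conditional probability at most $1/4$. By comparison with a binomial variable and Hoeffding's inequality, the probability of more than $12k$ errors is at most
$$\exp\big(-2(2k)^2/(40k)\big)=\exp(-k/5).$$

The binary entropy of $0.3$ is less than $0.882$. A Hamming ball of radius $12k$ in $\{0,1\}^{40k}$ thus has at most $2^{35.3k}$ points. The word $\beta$ is independent of $(z,z')$, so each word other than $z$ passes the test of Step 3 with probability $2^{-36k}$.

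KT therefore recovers $z$, and with it $(u,s^+)$, except with probability at most $\exp(-k/5)+2^{-0.7k}\le\delta$. Summing over the rounds proves the theorem. Q.E.D.

The *view* of an automaton consists of its coins and its responses so far. A word $K$ is *$\epsilon$-hidden* from the automaton if the pair (view, $K$) is within total variation distance $\epsilon$ of (view, $K'$), where $K'$ is uniform and independent of the view.

We use the leftover hash lemma in the following form [17, Lemmas 2.2(b) and 2.4].

**(H)** Let $X\in\{0,1\}^n$ take no value with probability greater than $2^{-\mu}$. Let $Y$ take at most $2^\ell$ values, and let $\alpha\in\{0,1\}^n$ be uniform and independent of $(X,Y)$. Then $(Y,\alpha,[\alpha X]_j)$ is within total variation distance $\frac12\,2^{(j+\ell-\mu)/2}$ of $(Y,\alpha,K')$, where $K'$ is an independent uniform $j$-bit word.

*Theorem 5:* The following statements hold in each round.

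a) After Part 3, the word $(u,s^+)$ is $\delta$-hidden from each target of the round.

b) If $s$ is $\epsilon$-hidden from an automaton at the start of the round, then $(u,s^+)$ is $(\epsilon+\delta)$-hidden from it after Part 3.

c) Suppose $(u,s^+)$ is $\epsilon$-hidden from an automaton after Part 3. Then its reward probability at each payment step is within $\epsilon$ of $1/2$, and $s^+$ is $\epsilon$-hidden from it at the end of the round.

*Proof:* a) In Part 1, a target receives only the bits $\zeta_t$. Condition on the past before the round, on all the bits $\zeta_t$, on all bits drawn in Part 2, and on $\beta$. The word $z$ is still uniform. The target's view after Part 3 is determined by these data, $g$ and $\alpha$.

Apply (H) with $X=(z,m)$, $Y=g$, $\mu=40k$, $\ell=36k$ and $j=2k$. The resulting distance is at most $2^{-k-1}\le\delta$.

b) Call a step of Part 2 *missed* if the parity of the selected action differs from the key bit for that step. The automaton's actions in Part 2 are determined by its initial view and its responses in Parts 1 and 2. By (F), $s$ is still $\epsilon$-hidden from it after Part 2.

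Replace $s$ by an independent uniform key, and condition on the actions. The number of missed steps is then a sum of $k$ independent variables in $[0,16]$, each with mean 8. By Hoeffding's inequality, it is less than $4k$ with probability at most $\exp(-k/8)$. For the true key, this probability is at most $\epsilon+\exp(-k/8)$.

Now condition on the entire past through Part 1, including $s$ and $z$. Condition also on the automaton's coins, its responses in Part 2, and $\beta$. These data determine $g$ and the set of missed steps. Together with $\alpha$, they determine the view after Part 3.

The bits of $m$ at missed steps have not been observed, and they remain independent and fair. If there are at least $4k$ of them, (H) applies to $X=(z,m)$ with $\mu=4k$, $\ell=0$ and $j=2k$. The total distance is at most
$$\epsilon+\exp(-k/8)+2^{-k-1}\le\epsilon+\delta.$$

c) The responses in Part 4 are functions of $u$ and the view after Part 3. If $(u,s^+)$ were uniform and independent of that view, each payment would be won with probability exactly $1/2$. Moreover, $s^+$ would remain uniform and independent of the final view. Applying a function does not increase total variation distance. Q.E.D.

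Theorem 5 covers every way in which the targets' choices might signal the key to another automaton. By (F), such a signal cannot be read before Part 3, and by then the bits that required the key have passed.

### C. The Main Theorem

*Theorem 6:* There are absolute constants $c,C,T_0>0$ with the following property. Let $r\ge2$ and $T\ge T_0$, and let $\mathcal D$ be any deterministic automaton with P-model feedback. In the stationary ergodic environment $\mathcal E(\mathcal D,T)$,
$$\Gamma_T(KT)-\Gamma_T(\mathcal D)\ge c\min\Big\{T,\frac{rT}{\ln T}\Big\}.\tag{9}$$
In the same environment, every automaton $\mathcal B$ with P-model feedback, even one designed with knowledge of the environment's law, satisfies
$$\Gamma_T(\mathcal B)-\Gamma_T(KT)\le C\ln T.\tag{10}$$

*Proof:* Fix an epoch $y+1,\dots,y+\Pi$ of the process before its phase is randomized. Let $\rho_{\mathcal B}(x,t)$ be the reward probability at time $t$ of the copy of $\mathcal B$ launched at $x$. The process is invariant under shifts by $\Pi$, so
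$$\Gamma_T(\mathcal B)=\frac1\Pi\sum_{t=y+1}^{y+\Pi}\ \sum_{x=t-T}^{t-1}\rho_{\mathcal B}(x,t).\tag{11}$$

At broadcast steps all automata earn the same reward. In Parts 1 and 2 all have reward probability $1/2$, by (F). Only the $kM$ payment steps can therefore contribute to a difference. At a payment step $t$, we distinguish three kinds of launch time.

i) *Launches with $x\le y$.* By Theorem 4, $\rho_{KT}(x,t)\ge1-1/T$.

ii) *Launches that miss part, but not all, of the header.* There are fewer than $203k$ of these. Each contributes at most one to a difference.

iii) *Launches that miss the whole header.* Regard such a copy as starting just after the header, selecting action 1 and ignoring its responses until its true launch time. The first key is $0$-hidden from it. Parts b) and c) of Theorem 5, applied round by round, give
$$|\rho_{\mathcal B}(x,t)-\tfrac12|\le M\delta\le1/T.$$
This holds for every automaton $\mathcal B$, including KT.

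In cases i) and iii) we thus have $\rho_{\mathcal B}-\rho_{KT}\le2/T$. By (8) and (11),
$$\Gamma_T(\mathcal B)-\Gamma_T(KT)\le\frac{kM}{\Pi}(2+203k)\le2k,$$
which proves (10).

Now take $\mathcal B=\mathcal D$. By Theorem 5, a target of round $j$ has reward probability at most $1/2+1/T$ at every payment step of rounds $j,\dots,M$. Its launch time falls under case i). For each of these pairs $(x,t)$,
$$\rho_{KT}(x,t)-\rho_{\mathcal D}(x,t)\ge\tfrac12-\tfrac2T.$$
There are $kvM(M+1)/2$ such pairs. Using the preceding bounds for all other pairs, we obtain
$$\Gamma_T(KT)-\Gamma_T(\mathcal D)\ge\frac{kvM(M+1)}{4\Pi}-2k\ge\frac{vM}{1600}-2k.$$
Here $vM=\Theta(\min\{T,rT/\ln T\})$ and $k=O(\ln T)$, with absolute constants. This proves (9) for large $T$. Q.E.D.

A few coin tosses do not remove the loss. Suppose $\mathcal B$ uses at most $n$ fair tosses in its first $T$ steps. Then it is a uniform mixture of $2^n$ deterministic automata. Build the environment for one of them, and apply (10) to the others. This gives
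$$\Gamma_T(KT)-\Gamma_T(\mathcal B)\ge c\,2^{-n}\min\{T,rT/\ln T\}-C\ln T.$$
Hence at least $\log_2T-O(\log\log T)$ tosses are needed to stay within $O(\log T)$ of KT in all stationary environments.

## V. Conclusion

In stationary environments, the value of randomization depends on what the automaton observes. With full feedback it is worth fewer than $r$ rewards in total, however long the run. With P-model feedback it can be worth $\Omega(T/\log T)$ rewards with two actions, and a constant fraction of the horizon once $r\ge\ln T$.

The separation has two limits. First, it uses an automaton built for the purpose, and an environment with long memory that depends on the deterministic rival and the horizon. It makes no claim about the speed of $SE_{RI}$ under independent responses. Second, for fixed $r$, a factor $\log T$ remains between (9) and the trivial upper bound. Whether every stochastic P-model automaton with a fixed number of actions has a deterministic replacement with loss $o(T)$ is left open.
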